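# Rigidity of Root-Sliced Unbalanced Sobolev Transport on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced Sobolev transport (UST) is a closed-form relaxation of entropy partial transport (EPT) for measures on a graph. It depends on a root, and in practice it is averaged over roots. We ask on which graphs this average recovers the geometry of EPT. For a uniformly distributed root, we prove a dichotomy. Either (i) the graph is a tree, a circle or an equilateral *generalized polygon*, and the average approximates EPT within a factor of $17$ once the price of discarding mass is not small, or (ii) the average is not even continuous under weak convergence. The constant $17$ is optimal and comes from the Feit–Higman theorem. Both steps of the proof are quantitative: we give a sharp lower bound on the total discontinuity, and a sharp diameter–girth pinching theorem for metric graphs. Finally, we show that continuity can be restored by choosing the edge lengths and the root distribution exactly when the nodes split into two induced trees.

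## 1 INTRODUCTION

Optimal transport (OT) compares measures through the geometry of the space that carries them, but it is expensive to compute. A common remedy is *slicing*: one solves many closed-form problems on lines or trees and averages the results. On a Euclidean ball, sliced Wasserstein distances induce the same topology as OT, although they are not bi-Lipschitz equivalent to it in dimension two or more (Zighem, 2026).

For measures on a graph, Le et al. (2022) introduced Sobolev transport, which has a closed form along the shortest paths from a root. Le, Nguyen and Fukumizu (2023) extended it to measures of unequal mass by relaxing the dual of EPT. Their UST also depends on the root, so their experiments average it over roots.

What this average measures has not been determined. UST dominates EPT, and so does the limiting case of its later Orlicz extension (Le et al., 2025). We know of no converse bound on graphs with cycles. The difficulty is that each root cuts the graph open and separates nearby points. One may hope that the cuts move with the root and disappear in the average. We determine exactly when they do. There are three main results:

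- We prove a sharp lower bound, in terms of diameter and girth, on the total weight of the cuts that survive averaging.
- We classify the graphs on which uniformly sliced UST metrizes weak convergence, and we compute its exact approximation ratio on each. This gives the optimal universal constant $17$.
- We characterize the graphs on which some choice of lengths and root distribution succeeds. Recognizing them is NP-complete.

We fix the setting in §2 and study the surviving cuts in §3. The classification is in §4, other root distributions are treated in §5, and §6 gives examples. We conclude in §7. All proofs are in Appendix A.

## 2 PRELIMINARIES

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph with edge lengths $w_e>0$. Loops and parallel edges are allowed. As in Le et al. (2023), $\mathbb G$ includes the points of its edges. We use the following notation:

- $d$ is the graph metric, $\omega$ is the length measure, and $L=\omega(\mathbb G)$.
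- $\Delta$ is the diameter, taken over all points of $\mathbb G$.
- $g$ is the length of a shortest cycle. Cycles are always simple.
- $\beta=|E|-|V|+1$. For a tree, we set $\beta g=0$.

A *geodesic* is a shortest path.

**Roots.** Fix a root $z\in\mathbb G$. In each direction at a point $x$, the function $d(z,\cdot)$ has slope $\pm1$. We call the direction *descending* if the slope is $-1$, and put
$$\mathrm{Cut}(z)=\{x:\ x\text{ has at least two descending directions}\}.$$
This set is nonempty whenever $\mathbb G$ has a cycle (Lemma A.2), so ties must be broken. We select one descending direction at each cut point, in a Borel way. Following descending directions from $y$ then gives a geodesic $[z,y]$. All results hold for every such rule. Let $\Lambda_z(x)=\{y:x\in[z,y]\}$.

**EPT.** Fix $b,\lambda>0$ and nonnegative $b$-Lipschitz weight functions $w_1,w_2$. Put $\theta_i=w_i+b\lambda/2$. For finite nonnegative measures $\mu,\nu$, we use the normalized EPT
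$$\mathcal E(\mu,\nu)=\inf_{\gamma_1\le\mu,\ \gamma_2\le\nu}\Big[\int\theta_1\,\mathrm d(\mu-\gamma_1)+\int\theta_2\,\mathrm d(\nu-\gamma_2)+b\int d\,\mathrm d\gamma\Big],\tag{1}$$
where $\gamma\ge 0$ has marginals $\gamma_1,\gamma_2$. In the notation of Le et al. (2023), $\mathcal E=\mathrm{ET}_\lambda+\frac{b\lambda}2[\mu(\mathbb G)+\nu(\mathbb G)]$. Their Corollary 3.2 states that
$$\mathcal E(\mu,\nu)=\sup\Big\{\int f\,\mathrm d(\mu-\nu):\ f\text{ is $b$-Lipschitz},\ -\theta_2\le f\le\theta_1\Big\}.\tag{2}$$

**Sliced UST.** Write $\xi=\mu-\nu$. For $1\le p<\infty$, we define UST by its closed form (Le et al., 2023, Proposition 4.5, with $\alpha=0$):
$$\mathrm{US}_{p,z}(\mu,\nu)=b\Big[\int|\xi(\Lambda_z(x))|^p\,\omega(\mathrm dx)\Big]^{1/p}+\theta_1(z)\,\xi(\mathbb G)_++\theta_2(z)\,\xi(\mathbb G)_- .$$
For a probability measure $\eta$ on $\mathbb G$, the *sliced UST* is
$$\mathrm{US}_p^\eta=\int \mathrm{US}_{p,z}\,\eta(\mathrm dz).$$
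The *uniform* root distribution is $\eta=\omega/L$. We say that $\mathrm{US}^\eta_p$ *metrizes weak convergence* if $\mathrm{US}_p^\eta(\mu_n,\mu)\to0$ is equivalent to $\mu_n\to\mu$ weakly.

## 3 TEARS OF THE SLICED TRANSPORT

In this section, we identify the obstruction to continuity and bound its size.

**Definition 3.1 (Tear).** Let $Z_x=\{z:x\in\mathrm{Cut}(z)\}$ and $\tau^\eta(x)=\eta(Z_x)$. A point $x$ is a *tear* of $\eta$ if $\tau^\eta(x)>0$.

**Proposition 3.2 (Continuity).** *For $1\le p<\infty$, $\mathrm{US}_p^\eta$ metrizes weak convergence if and only if $\eta$ has no tear. If $x$ is a tear, there are $y_n,y_n'\to x$ such that $\mathrm{US}_p^\eta(\delta_{y_n},\delta_{y'_n})$ stays bounded away from zero.*

For quantitative statements, consider the tree distance $\rho_z(x,y)=\omega([z,x]\triangle[z,y])$ and its average $\rho^\eta=\int\rho_z\,\eta(\mathrm dz)$. The *stretch* and the *approximation ratio* are
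$$D(\eta)=\sup_{x\ne y}\frac{\rho^\eta(x,y)}{d(x,y)},\qquad K(\eta)=\sup_{\mu\ne\nu}\frac{\mathrm{US}_1^\eta(\mu,\nu)}{\mathcal E(\mu,\nu)}.$$

**Proposition 3.3 (Approximation ratio).** *We have $\mathcal E\le \mathrm{US}_1^\eta$ and $K(\eta)=\max\{D(\eta),R(\eta)\}$, where*
$$R(\eta)=\max_{i\in\{1,2\},\,x\in\mathbb G}\frac{\int[b\,d(z,x)+\theta_i(z)]\,\eta(\mathrm dz)}{\theta_i(x)}\le1+\frac{4\Delta}{\lambda}.$$
*For measures of equal mass, $D(\eta)$ is the least constant with $\mathrm{US}_1^\eta\le D(\eta)\,b\,\mathcal W_1$, where $\mathcal W_1$ is the Wasserstein distance.*

**Proposition 3.4 (Bounds for the stretch).** *Suppose that $\mathbb G$ has a cycle.*

*i) For every $\eta$, we have $D(\eta)\ge1+\beta g/L$.*

*ii) If $\eta\le\kappa\,\omega$ for a constant $\kappa$, then every geodesic $P$ from $x$ to $y$ satisfies*
$$\rho^\eta(x,y)\le(1+2\Delta\beta\kappa)\,d(x,y)+2\Delta\sum_{c\in P}\tau^\eta(c).$$

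The main result of this section shows that tears are hard to avoid.

**Theorem 3.5 (Tear inequality).** *If $\mathbb G$ has a cycle and $\eta$ is uniform, then*
$$\sum_{x\in\mathbb G}\tau^\eta(x)\ \ge\ \frac{2\Delta-g}{2L}.$$
*Equality holds for a circle with one pendant edge of any length.*

To prove it, we slide a root along a walk that begins with a longest geodesic and ends by circling a shortest cycle. The distance to the next cut point takes every value between $\Delta$ and $g/2$. A cut point can move with the root only at finitely many of these distances. At all the others, it lies in a fixed finite set.

## 4 RIGIDITY OF SLICED UNBALANCED SOBOLEV TRANSPORT

Theorem 3.5 leads us to the graphs for which $2\Delta-g$ is small.

**Definition 4.1 (Generalized polygon).** For $m\ge1$, a *generalized $m$-gon* is a finite bipartite graph with all degrees at least $3$, node diameter $m$ and girth $2m$, both counted in edges. It is *equilateral* if all its edges have the same length.

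For $m=1$, this is a bundle of parallel edges. For $m=2$ it is a complete bipartite graph, and for $m=3$ it is the incidence graph of a projective plane. We use two classical results (see Van Maldeghem, 1998).

- A generalized $m$-gon with $m\ge2$ has $m\in\{2,3,4,6,8\}$ (Feit and Higman, 1964).
- For every odd power $q$ of $2$, there is a generalized $8$-gon whose two node classes have degrees $q+1$ and $q^2+1$. These are the Ree–Tits octagons.

**Theorem 4.2 (Pinching).** *Suppose that all nodes have degree at least $3$, and let $w_{\min}=\min_e w_e$. If*
$$2\Delta-g<w_{\min},$$
*then $(V,E)$ is a generalized polygon. If $2\Delta=g$, it is equilateral.*

The threshold is sharp, because $K_4$ with unit edges has $\Delta=2$ and $g=3$. By Theorem 3.5, any other graph of minimum degree at least $3$ has $\sum_x\tau^\eta(x)\ge w_{\min}/(2L)$ under uniform slicing, whatever its edge lengths.

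We now state our main result.

**Theorem 4.3 (Dichotomy).** *Let $\eta$ be uniform and $1\le p<\infty$. The following are equivalent.*

*i) $\mathrm{US}_p^\eta$ metrizes weak convergence.*

*ii) $K(\eta)<\infty$.*

*iii) $\mathbb G$ is a tree, or $g=2\Delta$.*

*iv) $\mathbb G$ is isometric to a tree, a circle or an equilateral generalized polygon.*

*In this case,*
$$D(\eta)=1+\frac{\beta g}{L}<17,$$
*and no root distribution has smaller stretch. In particular, for $\lambda\ge\Delta/4$ and all $\mu,\nu$,*
$$\mathcal E(\mu,\nu)\le \mathrm{US}_1^\eta(\mu,\nu)\le17\,\mathcal E(\mu,\nu).$$

Thus the stretch of uniform slicing is either less than $17$ or infinite. The constant cannot be improved, even by rescaling the distance.

**Proposition 4.4 (Optimality of 17).** *Take the Ree–Tits octagons with unit edges, uniform $\eta$ and $\lambda\ge\Delta/4=2$. As $q\to\infty$,*
$$\sup_{\mu\ne\nu}\frac{\mathrm{US}_1^\eta}{\mathcal E}\to17\qquad\text{and}\qquad\inf_{\mu\ne\nu}\frac{\mathrm{US}_1^\eta}{\mathcal E}\to1.$$

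In computations, both roots and measures sit on nodes. The same dichotomy then appears under refinement.

**Corollary 4.5 (Discrete case).** *Let $\mathbb G$ have no node of degree two, or be a single loop. Divide each edge into $k$ equal parts, and let $\eta_k$ be uniform on the resulting node set $V_k$. Put*
$$D_k=\max_{x\ne y\in V_k}\frac{\rho^{\eta_k}(x,y)}{d(x,y)}.$$
*If $\mathbb G$ is as in Theorem 4.3 iv), then $\limsup_k D_k<33$. Otherwise, $D_k=\Theta(k)$.*

**Related work.** The classification draws on three lines of research.

**• Relation with Sobolev transport.** Root slicing is due to Le et al. (2022), and the inequality $\mathcal E\le\mathrm{US}_{1,z}$ is Proposition 5.2 of Le et al. (2023). Iwasaki et al. (2026) bound the effect of a change of root on a curvature derived from Sobolev transport. Our results concern the averaged distance and supply the matching upper bounds.

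**• Relation with random trees.** The value $D=2$ on a circle is Karp's random deletion of an edge from a cycle (see Alon et al., 1995). The passage from expected stretch to transport cost follows Charikar (2002). Wong (1980) used shortest-path trees to approximate the *sum* of all distances within a factor of two, whereas we control every pair. Moving base points on metric graphs also appear in Dey et al. (2015).

**• Relation with spherical buildings.** The case $2\Delta=g$ of Theorem 4.2 is Theorem 6.1 of Charney and Lytchak (2001), who attribute an equivalent statement to Ballmann and Brin. Theorem 4.2 extends their combinatorial conclusion to the optimal range $2\Delta-g<w_{\min}$. The link from transport to this condition is Theorem 3.5.

## 5 PROPERTIES OF OTHER ROOT DISTRIBUTIONS

Le et al. (2023) suggest learning the graph metric from data, and one could learn $\eta$ as well. The next result shows how far these two freedoms go.

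**Theorem 5.1 (Two induced trees).** *Let $(V,E)$ be a connected simple graph with a cycle, and let $1\le p<\infty$. The following are equivalent.*

*i) For some edge lengths and some $\eta$, $\mathrm{US}^\eta_p$ metrizes weak convergence.*

*ii) For some edge lengths and some $\eta$, $K(\eta)<\infty$.*

*iii) $V$ can be partitioned into two sets, each of which induces a tree.*

The graphs in iii) are called Yutsis graphs, and recognizing them is NP-complete (Van Dyck et al., 2005). Deciding i) is therefore NP-complete as well.

The experiments of Le et al. (2023) use graphs with $n$ nodes and $n\log n$ or $n^{3/2}$ random edges. Graphs of this kind almost never qualify.

**Corollary 5.2 (Random graphs).** *Choose at least $n\log n$ edges on $n$ nodes uniformly at random, and add any edges needed for connectivity. With probability tending to one, every choice of edge lengths and of $\eta$ has a tear.*

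## 6 EXAMPLES

The table gives exact values for unit edges and uniform $\eta$.

| Graph | $L$ | $\beta$ | $g$ | $D(\eta)$ |
|---|---|---|---|---|
| cycle with $n$ edges | $n$ | $1$ | $n$ | $2$ |
| $n\ge3$ parallel edges | $n$ | $n-1$ | $2$ | $3-2/n$ |
| $K_{n,n}$, $n\ge3$ | $n^2$ | $(n-1)^2$ | $4$ | $1+4(1-1/n)^2$ |
| Heawood graph | $21$ | $8$ | $6$ | $23/7$ |
| Ree–Tits octagon, $q=2$ | $8775$ | $4096$ | $16$ | $1+65536/8775$ |
| $K_4$ | $6$ | $3$ | $3$ | $\infty$ |

In $K_4$, the midpoint of an edge is cut by every root on the opposite edge. These roots have probability $1/6$, and each forces a detour around a triangle. Two unit masses approaching the midpoint from opposite sides therefore satisfy $\mathrm{US}^\eta_1\to b/2$, while $\mathcal E\to0$.

## 7 CONCLUSION

Uniform averaging over roots removes the cuts of UST exactly on trees, circles and equilateral generalized polygons. On these graphs its stretch is below $17$, and this constant is optimal. On every other graph some cuts remain at fixed points, and the stretch of the discrete distance grows linearly under refinement.

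## References

- Alon, N., Karp, R. M., Peleg, D., and West, D. (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.* 24.
- Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Charney, R. and Lytchak, A. (2001). Metric characterizations of spherical and Euclidean buildings. *Geom. Topol.* 5, 521–550.
- Dey, T. K., Shi, D., and Wang, Y. (2015). Comparing graphs via persistence distortion. *SoCG*.
- Feit, W. and Higman, G. (1964). The nonexistence of certain generalized polygons. *J. Algebra* 1, 114–131.
- Iwasaki, K., Le, T., and Hino, H. (2026). Sobolev–Ricci curvature. arXiv:2603.12652.
- Le, T., Nguyen, T., Phung, D., and Nguyen, V. A. (2022). Sobolev transport: a scalable metric for probability measures with graph metrics. *AISTATS*.
- Le, T., Nguyen, T., and Fukumizu, K. (2023). Scalable unbalanced Sobolev transport for measures on a graph. *AISTATS*.
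- Le, T., Nguyen, T., Hino, H., and Fukumizu, K. (2025). An efficient Orlicz-Sobolev approach for transporting unbalanced measures on a graph. *NeurIPS*.
- Van Dyck, D., Brinkmann, G., Fack, V., and McKay, B. D. (2005). To be or not to be Yutsis: algorithms for the decision problem. *Comput. Phys. Commun.* 173.
- Van Maldeghem, H. (1998). *Generalized Polygons*. Birkhäuser.
- Wong, R. T. (1980). Worst-case analysis of network design problem heuristics. *SIAM J. Algebraic Discrete Methods* 1.
- Zighem, A. (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## A PROOFS AND AUXILIARY RESULTS

### A.1 Auxiliary Results

A walk is *reduced* if it never reverses direction. We write $|P|$ for the length of a walk $P$. In this subsection, $\mathbb G$ has a cycle. On a tree, $\mathrm{Cut}(z)=\varnothing$ and $\rho_z=d$, and Lemma A.2 ii) still holds.

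**Lemma A.1 (Reduced walks).**

*i) Let $P\ne Q$ be reduced walks with the same start and end. If they share an initial or a terminal segment of length $a\ge0$, then $|P|+|Q|\ge g+2a$.*

*ii) If $\mathbb G$ has no leaf, every finite reduced walk extends to an infinite one that eventually circles any prescribed cycle $C$.*

*iii) The longest geodesic initial part of an infinite reduced walk from $z$ ends in $\mathrm{Cut}(z)$.*

*Proof.* i) Remove the shared segment. Reduced walks in a tree are determined by their ends, so the union of the two remaining walks contains a cycle.

ii) Extend the walk until the added part first closes a cycle $C'$, and continue around $C'$. Leave it along a shortest path to $C$, which is trivial if the two cycles meet. On arrival, at least one of the two directions along $C$ is not a reversal.

iii) At the endpoint, both the backward and the forward direction are descending. ∎

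Call $z$ and $x$ *antipodal* if they divide some cycle into two geodesics. Each then lies in the cut set of the other. Define
$$X=\bigcup_{v\in V,\ \deg v\ge3}\mathrm{Cut}(v).$$

**Lemma A.2 (Cut points).**

*i) We have $1\le|\mathrm{Cut}(z)|\le\beta$. In particular, $X$ is finite.*

*ii) We have $\partial\Lambda_z(x)\subset\{x\}\cup\mathrm{Cut}(z)$ and $\rho_z\le2\Delta$. If a geodesic from $x$ to $y$ avoids $\mathrm{Cut}(z)$, then $\rho_z(x,y)\le d(x,y)$.*

*iii) Let two geodesics from $z$ reach $x$ in different directions. Then $d(z,x)\ge g/2$. Either they meet only at their ends, so that $z,x$ are antipodal, or else $x\in X$ and $d(z,x)>g/2$.*

*iv) Fix two directions at $x$, and let $Z'$ be the set of roots for which both are descending. Then $Z'$ is a finite union of points and closed segments. If $y,y'$ lie in these two directions and are close enough to $x$, then*
$$\rho_z(y,y')\ge g-d(x,y)-d(x,y')\qquad\text{for all }z\in Z'.$$

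*Proof.* i) Subdivide $\mathbb G$ at $z$ and at the local maxima of $d(z,\cdot)$. Each edge is now descending at exactly one of its ends. If $i(x)$ is the number of descending directions at $x$, counting edges gives $\beta=\sum_{x\ne z}(i(x)-1)$.

ii) If $y\notin\mathrm{Cut}(z)$ and $y'$ is close to $y$, then $[z,y]$ and $[z,y']$ differ only by the segment between $y$ and $y'$. This gives the inclusion. With compactness and the triangle inequality for $\rho_z$, it also gives the last claim. Finally, $\rho_z(x,y)\le d(z,x)+d(z,y)\le2\Delta$.

iii) Let $v$ be the last common point before $x$. The two parts from $v$ to $x$ form a cycle, so $d(v,x)\ge g/2$ and $x\in\mathrm{Cut}(v)$. If $v\ne z$, then $v$ has two ascending directions and a descending one, so $\deg v\ge3$.

iv) Take $y,y'$ at distance less than $g/2$ from $x$, and before the next node. By iii), $Z'$ is the set on which
$$d(z,x)=d(z,y)+d(y,x)=d(z,y')+d(y',x).$$
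These are equations between piecewise linear functions of $z$, which proves the first claim. For $z\in Z'$, prolong $[z,y]$ and $[z,y']$ to $x$. Up to two points, the symmetric difference of the resulting geodesics contains the cycle found in iii). ∎

### A.2 Detailed Proofs

#### A.2.1 Proof of Proposition 3.3

Let $f$ be admissible in (2), and let $f'$ be its derivative in the direction of increasing $d(z,\cdot)$. Then $|f'|\le b$ and $f(y)=f(z)+\int_{[z,y]}f'\,\mathrm d\omega$. By Fubini's theorem,
$$\int f\,\mathrm d\xi=f(z)\,\xi(\mathbb G)+\int f'(x)\,\xi(\Lambda_z(x))\,\omega(\mathrm dx)\le\mathrm{US}_{1,z}(\mu,\nu).$$
Hence $\mathcal E\le\mathrm{US}_1^\eta$.

For the upper bound, note that $\mathrm{US}_1^\eta$ is a sublinear function of $\xi$. Given a plan $\gamma$ in (1), write $\xi=(\mu-\gamma_1)-(\nu-\gamma_2)+(\gamma_1-\gamma_2)$. Sublinearity and Fubini's theorem give
$$\mathrm{US}_1^\eta(\mu,\nu)\le R(\eta)\Big[\int\theta_1\,\mathrm d(\mu-\gamma_1)+\int\theta_2\,\mathrm d(\nu-\gamma_2)\Big]+b\int\rho^\eta\,\mathrm d\gamma .$$
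Thus $K\le\max\{D,R\}$.

Conversely, the pairs $(\delta_x,0)$ and $(0,\delta_x)$ show that $K\ge R$. We also have $K\ge D$, because $\mathrm{US}_1^\eta(\delta_x,\delta_y)=b\rho^\eta(x,y)$ and $\mathcal E(\delta_x,\delta_y)\le b\,d(x,y)$. The same argument with full couplings proves the statement about $\mathcal W_1$.

The bound on $R$ follows from $\theta_i(z)\le\theta_i(x)+b\Delta$ and $\theta_i\ge b\lambda/2$. ∎

#### A.2.2 Proof of Proposition 3.2

By Proposition 3.3 and Hölder's inequality, $\mathcal E\le\max\{1,L^{1-1/p}\}\,\mathrm{US}_p^\eta$. For any Lipschitz $f$, both $\varepsilon f$ and $-\varepsilon f$ are admissible in (2) when $\varepsilon$ is small. So convergence in $\mathrm{US}_p^\eta$ always implies weak convergence.

Suppose there is no tear, and let $\mu_n\to\mu$ weakly. The measure $\mu$ has countably many atoms, and each is a cut point only for an $\eta$-null set of roots. Since cut sets are finite, $\mu(\mathrm{Cut}(z))=0$ for $\eta$-a.e. $z$. For such $z$, and for every $x$ that is not an atom of $\mu$, Lemma A.2 ii) and the portmanteau theorem give $\mu_n(\Lambda_z(x))\to\mu(\Lambda_z(x))$. The total masses also converge. Dominated convergence in $x$ and then in $z$ gives $\mathrm{US}_p^\eta(\mu_n,\mu)\to0$.

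Suppose instead that $x$ is a tear. Then $\eta(Z')>0$ for some pair of directions at $x$. Let $y_n,y_n'\to x$ along these directions. By Lemma A.2 iv),
$$\liminf_n \mathrm{US}_p^\eta(\delta_{y_n},\delta_{y_n'})=\liminf_n\, b\int\rho_z(y_n,y_n')^{1/p}\,\eta(\mathrm dz)\ge b\,g^{1/p}\eta(Z')>0.$$
By the triangle inequality, the two sequences cannot both converge to $\delta_x$ in $\mathrm{US}_p^\eta$. ∎

#### A.2.3 Proof of Proposition 3.4

i) Subdivide $\mathbb G$ so that all edges have length at most $h<g/2$. Fix $z$. By Lemma A.1 i), a reduced walk shorter than $g/2$ is the unique geodesic between its ends. The union of the paths $[z,v]$ over all nodes $v$ therefore contains the edge carrying $z$. It is a spanning tree, and its metric on nodes is $\rho_z$.

Each of the $\beta$ omitted edges $e=uv$ has $\rho_z(u,v)\ge g-w_e\ge w_e+g-2h$. Summing over all edges and averaging over $z$ gives
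$$D(\eta)L\ge\sum_{e=uv}\rho^\eta(u,v)\ge L+\beta(g-2h).$$
Now let $h\to0$.

ii) Let $N$ be the set of points antipodal to some point of $P$. By Lemma A.2 ii) and iii),
$$\rho^\eta(x,y)\le d(x,y)+2\Delta\Big[\eta(N)+\sum_{c\in P\cap X}\tau^\eta(c)\Big].$$
It suffices to prove $\omega(N)\le\beta\,\omega(P)$.

Enumerate the cycles as $C_1,C_2,\dots$, and let $\iota_j$ be the half-turn of $C_j$. Let $P_j$ consist of the points $c\in P\cap C_j$ such that $C_j$ is the first cycle that $c$ and $\iota_j(c)$ divide into two geodesics. Then $N=\bigcup_j\iota_j(P_j)$.

For fixed $c$, the points $\iota_j(c)$ with $c\in P_j$ are distinct elements of $\mathrm{Cut}(c)$. So $c$ lies in at most $\beta$ of the sets $P_j$. Half-turns preserve length, and hence
$$\omega(N)\le\sum_j\omega(P_j)\le\beta\,\omega(P).\qquad∎$$

#### A.2.4 Proof of Theorem 3.5

We show that
$$\sum_{x\in X}\omega(Z_x)\ge\Delta-g/2.\tag{3}$$

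**• Graphs without leaves.** By Lemma A.1 ii), there is a unit-speed reduced walk $\psi:[0,\infty)\to\mathbb G$ that starts with a geodesic of length $\Delta$ and circles a shortest cycle from some time $S$ on. Let $r(s)$ be the length of the longest geodesic initial part of $\psi|_{[s,\infty)}$. Then $r(0)=\Delta$ and $r(S)\le g/2$. Subpaths of geodesics are geodesics, so $s+r(s)$ is nondecreasing.

Fix $t\in(g/2,\Delta)$ and let $s^*=\sup\{s\le S:r(s)\ge t\}$. Monotonicity of $s+r(s)$ gives $r(s^*)\ge t$, so $s^*<S$. For $s\in(s^*,S]$, it also gives
$$r(s^*)\le r(s)+s-s^*<t+s-s^*.$$
Hence $r(s^*)=t$.

By Lemma A.1 iii), there are therefore $z$ and $x\in\mathrm{Cut}(z)$ with $d(z,x)=t$. Unless $2t$ is the length of a cycle, Lemma A.2 iii) gives $x\in X$. So the sets $\{d(x,z):z\in Z_x\}$, for $x\in X$, cover all but finitely many points of $(g/2,\Delta)$. Each map $d(x,\cdot)$ is $1$-Lipschitz and cannot increase length. This proves (3).

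**• General graphs.** Delete leaves repeatedly to obtain a leafless graph $\mathbb G^\circ$, with girth $g$ and diameter $\Delta^\circ$. Geodesics between points of $\mathbb G^\circ$ stay in $\mathbb G^\circ$. Its roots therefore contribute at least $\Delta^\circ-g/2$ to the left side of (3).

A root in a tree attached at $v\in\mathbb G^\circ$ has cut set $\mathrm{Cut}(v)$, a nonempty subset of $X$. Such roots contribute at least $\omega(\mathbb G\setminus\mathbb G^\circ)$. Since $\Delta\le\Delta^\circ+\omega(\mathbb G\setminus\mathbb G^\circ)$, inequality (3) follows.

For a circle with a pendant edge of length $a$, we have $\Delta=g/2+a$. The only tear is opposite the point of attachment, and it has $\tau^\eta=a/L$. ∎

#### A.2.5 Proof of Theorem 4.2

Put $w=w_{\min}$ and $\sigma=2\Delta-g$, so that $0\le\sigma<w$. Call a node $u$ *opposite* to a node $v$ if some point of $\mathrm{Cut}(v)$ lies within distance $\sigma/2$ of $u$. Each point is within $\sigma/2$ of at most one node.

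**Step 1.** *Let $v$ be a node and $x\in\mathrm{Cut}(v)$. Then $x$ is at distance $a\le\sigma/2$ from a node $u\ne v$, with $d(v,u)=d(v,x)-a$. For each direction $i$ at $v$, there is a reduced walk $P_i$ from $v$ to $u$ that starts in direction $i$ and satisfies*
$$|P_i|\le\min\{d(v,u)+\sigma,\ 2\Delta-d(v,u)\}.\tag{4}$$
*One of these walks is a geodesic, and they reach $u$ in pairwise different directions.*

Let $r=d(v,x)\ge g/2$. Take geodesics $A_1,A_2$ from $v$ that reach $x$ in different directions. They also leave $v$ in different directions, which we label $1$ and $2$. Otherwise they would share an edge, and Lemma A.1 i) would give $2r\ge g+2w>2\Delta$.

Now leave $v$ in a direction $i\ge3$. The function $d(x,\cdot)$ increases for a time $t$, with $0\le t\le\Delta-r<w$, and then decreases. Continuing along a geodesic to $x$ gives a reduced walk $A_i$ of length $r+2t\le2\Delta-r$.

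If $x$ is a node, take $u=x$, $a=0$ and $P_i=A_i$.

Otherwise $x$ divides its edge into two segments, and each $A_i$ ends with one of them. After exchanging the labels $1$ and $2$ if necessary, $A_3$ and $A_1$ end with the same segment. Let it start at $u$ and have length $a$. Lemma A.1 i) gives $2\Delta\ge g+2a$, so $a\le\sigma/2$. The other segment is longer than $\sigma/2$. By the same inequality, no $A_i$ with $i\ge3$ can share it with $A_2$.

For $i\ne2$, obtain $P_i$ by deleting the last segment of $A_i$. Obtain $P_2$ by prolonging $A_2$ to $u$. Then $P_1$ is a geodesic, and $d(v,u)=r-a>0$ because $r\ge w/2$.

In both cases,
$$|P_1|=r-a,\qquad |P_2|=r+a,\qquad |P_i|\le2\Delta-r-a\quad(i\ge3).$$
Together with $g\le2r\le2\Delta$, these imply (4). By (4),
$$|P_i|+|P_j|\le2\Delta+\sigma<g+2w.$$
So, by Lemma A.1 i), no two of the walks arrive in the same direction.

**Step 2.** *Opposition is symmetric, and the walks $P_i$ reach $u$ in every direction.*

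For the root $u$, direction $1$ at $v$ is descending. At time $t$ along $P_2$, we have $d(u,\cdot)\le d(u,v)+\sigma-t$. Thus $d(u,\cdot)$ starts to decrease along $P_2$ at some time $t\le\sigma/2$, and the point where it does so belongs to $\mathrm{Cut}(u)$. Hence $v$ is opposite to $u$. Applying Step 1 both ways gives $\deg u=\deg v$, which proves the second claim.

**Step 3.** *The two ends of an edge $e=uu'$ are not both opposite to $v$.*

Suppose they are. By Step 2, one of the walks $P_i$ to $u$ ends with $e$, so $d(v,u')+w_e\le d(v,u)+\sigma$. The same holds with $u$ and $u'$ exchanged. Adding the two inequalities gives $w_e\le\sigma$, a contradiction.

**Step 4.** Call a reduced walk between opposite nodes $v,u$ a *meridian* if its length is at most $d(v,u)+\sigma$. *There is an integer $m$ such that the meridians are exactly the reduced walks with $m$ edges.*

The length of a meridian lies in $[(g-\sigma)/2,\ \Delta+\sigma]$, an interval of length $2\sigma<2w$. If one meridian were a proper subwalk of another, they would therefore differ by a single end edge. Step 3 excludes this.

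Every infinite reduced walk from a node $v$ begins with a meridian. Indeed, by Lemma A.1 iii) it reaches some $x\in\mathrm{Cut}(v)$ at time $r=d(v,x)$. It then visits the node $u$ of Step 1 at time $r-a$ or $r+a$, and both are at most $d(v,u)+\sigma$.

Now take a two-sided infinite reduced walk $(v_j)_{j\in\mathbb Z}$. Each index $j$ starts exactly one meridian, which ends at some index $\phi(j)$. The map $\phi$ is strictly increasing because meridians are not nested. It is onto because the reverse of a meridian is a meridian. Hence $\phi(j)=j+m$ for some $m$.

Fix a cycle $C$. By Lemma A.1 ii), every meridian lies on such a walk that eventually circles $C$. So $m$ is the same for all meridians.

**Step 5.** *The graph is a generalized $m$-gon.*

In this step, we count distances in edges. No reduced walk with fewer than $m$ edges joins opposite nodes. Such a walk is the initial part of a meridian, and so it would itself be a meridian.

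If a cycle had fewer than $2m$ edges, the node reached after $m$ steps around it could also be reached in fewer than $m$ steps. This is impossible, so the girth is at least $2m$. The walks $P_1,P_2$ show that it equals $2m$.

A node at distance $m$ from $v$ is opposite to $v$. By Step 2, all its neighbors are at distance $m-1$ from $v$. Hence the node diameter is $m$.

An edge with both ends at distance $j$ from $v$ would give a cycle with at most $2j+1$ edges. This forces $j=m$, which was just excluded. So the graph is bipartite.

Finally, if $\sigma=0$, all meridians have length $g/2$. Two edges at a node extend a common reduced walk of $m-1$ edges, which arrives through a third edge when $m>1$. Their lengths are therefore equal, and by connectedness the graph is equilateral. ∎

#### A.2.6 Proof of Theorem 4.3

On a tree, there are no tears and $D=1$, so all the claims hold. Assume that $\mathbb G$ has a cycle. By Lemma A.2, $\Delta\ge g/2$.

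**• ii) ⇒ i).** By Proposition 3.2, a tear would make $K$ infinite. So there is no tear, and the same proposition gives i).

**• i) ⇒ iii).** There is no tear, so Theorem 3.5 gives $2\Delta\le g$.

**• iii) ⇒ ii).** By Lemma A.2 iii), every cut point is antipodal to its root. Hence $Z_x\subset\mathrm{Cut}(x)$ is finite, and there is no tear. Proposition 3.4 ii), with $\kappa=1/L$ and $2\Delta=g$, gives $D(\eta)\le1+\beta g/L$. Part i) of that proposition shows that equality holds and that no root distribution does better. Proposition 3.3 gives $K<\infty$.

**• iii) ⇒ iv).** Suppose a pendant tree were attached to $\mathbb G^\circ$ at $v$. Its other points would be farther than $g/2$ from the points of $\mathrm{Cut}(v)$. So there is no leaf. Either $\mathbb G$ is a circle, or we erase its nodes of degree two and apply Theorem 4.2.

**• iv) ⇒ iii).** This is clear for a circle. In a generalized $m$-gon with unit edges, take two edges $uu'$ and $vv'$. By bipartiteness, we may label them so that $d(u,v)\equiv d(u',v')\equiv m-1\pmod 2$. Both distances are then at most $m-1$. The two edges lie on a closed walk of length at most $2m$, so $\Delta\le m=g/2$.

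It remains to bound $D$. On a circle, $D=2$. On an equilateral generalized $m$-gon,
$$D=1+\frac{2m\beta}{|E|}<1+2m\le17$$
by the Feit–Higman theorem. If $\lambda\ge\Delta/4$, then also $R\le17$, and Proposition 3.3 completes the proof. ∎

#### A.2.7 Proof of Proposition 4.4

We have $|V|/|E|=\frac1{q+1}+\frac1{q^2+1}\to0$. Hence $D=1+16\beta/|E|\to17$. Since $D\le K\le17$, the first limit follows.

For the second, let $A$ be the class of nodes of degree $q+1$. Pair its nodes, leaving out at most one. Give the two nodes of each pair the masses $+1$ and $-1$, in an order chosen uniformly and independently. Call the resulting signed measure $\xi$, and let $\mu,\nu$ be its positive and negative parts. Then $\xi(\mathbb G)=0$, and for every set $U$,
$$\mathbb E|\xi(U)|\le\big(\mathbb E\,\xi(U)^2\big)^{1/2}\le|A\cap U|^{1/2}.$$

Set $f(v)=b\,\xi(\{v\})$ on nodes, and extend $f$ linearly along edges. This function is admissible in (2), because $A$ is an independent set and $\lambda\ge2$. Thus $\mathcal E(\mu,\nu)\ge b(|A|-1)$.

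Fix a root $z$ inside an edge. The nodes fall into eight levels according to $\lfloor d(z,v)\rfloor\in\{0,\dots,7\}$. Reduced walks shorter than $8$ are unique geodesics. So, in the shortest-path tree, a node of level at most $6$ has all its neighbors but one as children. A node of level $7$ has no children.

Let $n_v=|A\cap\Lambda_z(v)|$. It follows that $n_v=0$, or $n_v=1$ with $v\in A$, or $n_v\ge q^2$. The sets $\Lambda_z(v)$ within one level are disjoint, so $\sum_vn_v\le8|A|$. Therefore
$$\mathbb E\,\mathrm{US}_{1,z}(\mu,\nu)\le b\sum_v\sqrt{n_v}\le b|A|\Big(1+\frac8q\Big).$$
Averaging over $z$, we find a choice of signs for which
$$1\le\frac{\mathrm{US}_1^\eta(\mu,\nu)}{\mathcal E(\mu,\nu)}\le\Big(1+\frac8q\Big)\frac{|A|}{|A|-1}.$$
The right side tends to $1$. ∎

#### A.2.8 Proof of Corollary 4.5

On a tree, $D_k=1$. On a generalized $m$-gon with unit edges, a cut point of $z\in V_k$ is antipodal to $z$ at distance $m$, so it lies in $V_k$. The segment between adjacent $y,y'\in V_k$ therefore meets $\mathrm{Cut}(z)$ only if $z\in\mathrm{Cut}(y)\cup\mathrm{Cut}(y')$. This leaves at most $2\beta$ roots. The same count holds on a unit loop.

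Since $|V_k|\ge(k-1)L$, Lemma A.2 ii) and the triangle inequality give
$$D_k\le1+\frac{2k}{k-1}\cdot\frac{\beta g}{L}.$$
The limit of the right side is less than $33$.

On any other graph, the uniform distribution has a tear $x$. One of the sets $Z'$ of Lemma A.2 iv) then contains a segment of positive length. So $\eta_k(Z')\ge c$ for some $c>0$ and all large $k$. Let $y,y'$ be the first points of $V_k$ after $x$ in the two directions. They satisfy $d(y,y')=O(1/k)$ and $\rho^{\eta_k}(y,y')\ge c\,(g-O(1/k))$. Hence $D_k=\Omega(k)$. The bound $D_k\le2\Delta k/w_{\min}$ always holds. ∎

#### A.2.9 Proofs of Theorem 5.1 and Corollary 5.2

**• ii) ⇒ i).** This follows from Proposition 3.2, as in §A.2.6.

**• i) ⇒ iii).** The set $\bigcup_{x\in X}Z_x$ is closed by Lemma A.2 iv), and it is $\eta$-null because there is no tear. Its complement is therefore open and nonempty. Choose a point $z$ in it, outside the finite set $V\cup\bigcup_{v\in V}\mathrm{Cut}(v)$.

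Since $\mathrm{Cut}(z)\cap X=\varnothing$, two geodesics from $z$ that reach a point in different directions meet only at their ends. In particular, each cut point of $z$ is antipodal to $z$. By the choice of $z$, none of them is a node.

Let $e$ be the edge containing $z$, and let $T=\bigcup_{v\in V}[z,v]$. Split $V$ into $V_1$ and $V_2$ according to the direction in which $[z,v]$ leaves $z$.

Consider an edge $uv\ne e$ that is not in $T$. The function $d(z,\cdot)$ is not monotone on it, since otherwise the edge would be the only descending direction at its farther end. So it contains a cut point, which is reached by prolonging $[z,u]$ and $[z,v]$. These two paths meet only at $z$. Hence the edge joins $V_1$ to $V_2$.

If both sets are nonempty, then $e$ also joins them, and each induces a tree. If one is empty, then every edge other than $e$ lies in $T$, so the graph has exactly one cycle. Deleting two edges of that cycle gives the required partition.

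**• iii) ⇒ ii).** Give the edges of the two trees total length at most $1/4$, and give each edge between the trees length $1$. Fix one edge $e$ between the trees, and let $\eta$ be uniform on its middle third.

From such a root, every node is reached within distance $2/3+1/4<1$ through $e$ and the two trees. Any other simple path to a node uses a further edge of length $1$. So geodesics to nodes are unique, and all cut points lie inside the remaining edges between the trees. Each cut point is reached once through each tree, and is therefore antipodal to the root.

Thus $Z_x\cap\operatorname{supp}\eta\subset\mathrm{Cut}(x)$ is finite for every $x$, and there is no tear. As $\eta\le3\omega$, Propositions 3.4 and 3.3 give $K(\eta)<\infty$. This proves Theorem 5.1.

For Corollary 5.2, note that a partition into two induced trees gives a proper $4$-coloring. It therefore gives an independent set of at least $n/4$ nodes. For large $n$, a fixed set of that size contains at least $1/20$ of all pairs of nodes. The probability that some such set is independent is at most $2^n(19/20)^{n\log n}$, which tends to zero. Theorem 5.1 and Proposition 3.2 now give the claim. ∎
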